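# Identifiability conditions for Compound Random Measures with independent scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A compound random measure (CoRM) is built from a directing Lévy measure and a score distribution. For homogeneous CoRM's with independent positive scores, we ask which directing measures allow both ingredients to be recovered from the law of the CoRM, up to a common scale, whatever the scores are. In dimension $d\ge3$ we give a necessary and sufficient condition. For self-decomposable directing measures it is the divergence of one logarithmic integral. In dimension two we solve the problem for two classes. The first consists of measures with bounded mass on the intervals $[y,2y]$. The second consists of regularly varying measures of index in $(0,1)$ whose large jumps have a moment of some positive order. In the second class, recovery fails exactly for finite combinations of stable and semistable tails with a common period and with indices lying in an arithmetic progression.

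## 1 Introduction

Compound random measures were introduced by Griffin and Leisen (2017) as dependent priors for Bayesian non-parametrics. Each jump $z$ of a completely random measure is replaced by a vector $(zS_1,\dots,zS_d)$. The directing Lévy measure governs $z$ and is read as what the $d$ groups share. The scores $S_j$, usually independent, are read as what is specific to each group. Riva Palacio and Leisen (2017) studied when this construction exists and how it interacts with regular variation. Here we ask when it is unique: can one CoRM be split into shared and specific parts in two different ways?

Griffin and Leisen (2017) recover the directing measure from a marginal when the scores have a known gamma law. Jacobsen et al. (2009) and Damek et al. (2014) study cancellation in multiplicative convolutions of $\sigma$-finite measures, again with one factor known. Riva Palacio and Leisen (2019) note a scale ambiguity in a parametric stable model. To our knowledge, the problem with both ingredients unknown has not been considered for CoRM's.

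The closest results concern probability measures. Kotlarski (1967) showed that the law of $(Z+X_1,Z+X_2)$ determines the laws of the three independent terms up to location, provided their characteristic functions do not vanish. Evdokimov and White (2012) weakened this assumption, and showed that exponential tails for one $X_j$ can replace it. These theorems do not cover our setting. A directing measure is typically infinite, and its Mellin transform may diverge everywhere, as in the stable case. Moreover, we assume nothing about the moments or transforms of the scores.

The integrability condition takes the place of such assumptions. The more small jumps the directing measure has, the lighter the tails of the scores must be for the CoRM to exist. For $d\geq 3$ we find the exact point at which existence forces uniqueness. For $d=2$ there is a further, arithmetic, obstruction. For instance, a sum of three stable measures with indices $\beta_1>\beta_2>\beta_3$ guarantees uniqueness if and only if $(\beta_1-\beta_2)/(\beta_1-\beta_3)$ is irrational.

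Section 2 gives the definitions. Section 3 treats $d\ge3$, Section 4 treats $d=2$, and Section 5 concludes. The proofs are in Section 6.

## 2 Preliminaries

Fix a non-zero, non-atomic, boundedly finite measure $\alpha$ on a Polish space. A *specification* consists of a non-zero Lévy measure $\rho^\star$ on $(0,\infty)$ and the laws of independent scores $S_1,\dots,S_d$ with values in $(0,\infty)$. The scores need not be identically distributed or have densities. The associated CoRM has Lévy intensity $\tilde\rho_d(\mathrm d\boldsymbol s)\alpha(\mathrm dx)$, where
$$\tilde\rho_d(A)=\int_0^\infty\mathbb P[(zS_1,\dots,zS_d)\in A]\,\rho^\star(\mathrm dz).$$
The law of the CoRM and $\tilde\rho_d$ determine each other. The specification is *well posed* if $\min\{1,\|\boldsymbol s\|\}$ is $\tilde\rho_d$-integrable. By Tonelli's theorem this means
$$\mathbb E[\psi(S_j)]<\infty\ \text{ for all }j,\qquad\text{where }\psi(s)=\int_0^\infty\min\{1,sz\}\,\rho^\star(\mathrm dz).\tag{1}$$

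Multiplying all scores by $c>0$ and dividing the directing jumps by $c$ leaves $\tilde\rho_d$ unchanged. Specifications related in this way are called *equivalent*.

**Definition 1.** A well posed specification is *identifiable* if every specification with the same $\tilde\rho_d$ is equivalent to it. The measure $\rho^\star$ is *$d$-identifying* if every well posed $d$-variate specification directed by $\rho^\star$ is identifiable.

The competing specification in Definition 1 is arbitrary. None of the hypotheses below is imposed on it.

We write $U^\star(y)=\rho^\star((y,\infty))$ for the tail integral and $m$ for the image of $\rho^\star$ under $z\mapsto\log z$. The Fourier transform of a finite measure $\eta$ is $\hat\eta(t)=\int e^{itx}\eta(\mathrm dx)$.

**Definition 2.** A locally finite positive measure $\mu$ on $\mathbb R$ is *determinate* if there is no finite real measure $\eta\neq0$ such that $\mu+\eta\ge0$ and $\hat\eta$ vanishes near the origin.

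For finite $\mu$ this is the classical property of being determined by $\hat\mu$ on every neighbourhood of the origin, see Mitkovski and Poltoratski (2014). Determinacy passes from $\mu$ to any positive measure bounded by a multiple of $\mu$. By Lemma 1 below, $m$ is determinate whenever $\int_1^\infty z^\epsilon\rho^\star(\mathrm dz)<\infty$ for some $\epsilon>0$.

## 3 Identifiability conditions

With three or more groups, identifiability has exactly two possible sources.

**Theorem 1.** *Let $d\ge3$. A directing measure $\rho^\star$ is $d$-identifying if and only if at least one of the following holds:*

$$\int_1^\infty\frac{\log^+U^\star(e^{-x})}{x^2}\,\mathrm dx=\infty,\tag{C1}$$

$$m\text{ is determinate.}\tag{C2}$$

*If both fail, then for every $d\ge2$ there is a well posed, non-identifiable specification directed by $\rho^\star$ whose scores are i.i.d. with a density.*

For self-decomposable directing measures the two conditions merge into one.

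**Corollary 1.** *Let $d\ge3$ and $\rho^\star(\mathrm dz)=k(z)z^{-1}\mathrm dz$ with $k$ non-increasing. With the convention $|\log0|=\infty$, the measure $\rho^\star$ is $d$-identifying if and only if*
$$\int_{-\infty}^\infty\frac{|\log k(e^x)|}{1+x^2}\,\mathrm dx=\infty .$$

**Example 1: regularly varying directing measures.** Suppose $U^\star(y)=y^{-\sigma}L(1/y)$ with $\sigma\in(0,1)$ and $L$ slowly varying at infinity. Then (C1) holds, so $\rho^\star$ is $d$-identifying for $d\ge3$, whatever its large jumps are. This includes the $\sigma$-stable measure.

**Example 2: the threshold.** Let $\beta>0$. Take $k$ non-increasing, with $k(e^{x})=x^{-2}$ and $k(e^{-x})=\exp\{x/(\log x)^\beta\}$ for large $x$. For $d\ge3$, the measure $\rho^\star$ is $d$-identifying exactly when $\beta\le1$.

## 4 The bivariate case

### 4.1 Directing measures of gamma type

In the following class (C1) always fails, and two groups are as informative as three.

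**Theorem 2.** *Suppose $\sup_{y>0}\rho^\star([y,2y])<\infty$. Then $\rho^\star$ is $2$-identifying if and only if (C2) holds.*

**Example 3: gamma and beta processes.** Their Lévy measures satisfy this bound and (C2). They are therefore $d$-identifying for every $d\ge2$.

### 4.2 Regularly varying directing measures

In the next class (C1) always holds, but it is no longer enough.

**Theorem 3.** *Let $U^\star(y)=y^{-\sigma}L(1/y)$ with $\sigma\in(0,1)$ and $L$ slowly varying at infinity. Suppose $\int_1^\infty z^\epsilon\rho^\star(\mathrm dz)<\infty$ for some $\epsilon>0$. Then $\rho^\star$ fails to be $2$-identifying if and only if*
$$U^\star(y)=\sum_{k=0}^{K}y^{-(\sigma-k\tau)}\,q_k(\log y),\qquad y>0,\tag{2}$$
*for some $\tau>0$, some integer $K\ge0$ with $K\tau<\sigma$, and real functions $q_k$ with a common period $T>0$. When (2) holds, there are two inequivalent specifications with the same law, directed by $\rho^\star$ and by a multiple of $\rho^\star$. Each has i.i.d. scores with a density and moments of all orders.*

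**Example 4: generalized gamma and stable-beta processes.** A non-zero function of the form (2) cannot decay faster than every power at infinity. Hence the measures $z^{-1-\sigma}e^{-z}\mathrm dz$ and $z^{-1-\sigma}(1-z)^{c-1}\mathbb 1_{\{z<1\}}\mathrm dz$, with $\sigma\in(0,1)$ and $c>0$, are $d$-identifying for every $d\ge2$.

**Example 5: sums of stable measures.** Let $U^\star(y)=\sum_{i=1}^nc_iy^{-\beta_i}$ with $c_i>0$ and $1>\beta_1>\dots>\beta_n>0$. Then (2) holds exactly when the differences $\beta_1-\beta_i$ are integer multiples of one number. For $n\le2$ the measure is never $2$-identifying. For $n=3$ it is $2$-identifying if and only if $(\beta_1-\beta_2)/(\beta_1-\beta_3)$ is irrational. All these measures are $3$-identifying.

## 5 Conclusions

For homogeneous CoRM's with independent positive scores, we characterized the directing measures that guarantee identifiability in dimension $d\ge3$. In dimension two we did so within the classes of Theorems 2 and 3. With gamma, beta or generalized gamma directing measures, two groups suffice to separate the shared and specific parts. With a stable measure, three groups suffice and two may not. The bivariate problem outside these two classes is not settled here.

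## 6 Supplementary Material: Proofs

We work in logarithmic coordinates. Let $X_j=\log S_j$ have law $G_j$ and characteristic function $\phi_j$. The image of $\tilde\rho_d$ is
$$\nu(A)=\int\mathbb P[(u+X_1,\dots,u+X_d)\in A]\,m(\mathrm du).$$
Primes refer to a second specification and never denote derivatives.

Put $V(x)=U^\star(e^{-x})=m((-x,\infty))$ and $V_j(x)=\nu(x_j>-x)=\mathbb E[V(x+X_j)]$. For a well posed specification $V_j$ is finite, and
$$\mathbb P[X_j\ge t]\;V(t)\le V_j(0).\tag{3}$$
This is how the integrability condition controls the scores.

For $b>0$, let $\kappa_b$ be a strictly positive Schwartz function with Fourier transform supported in $[-b,b]$. One is obtained by convolving a non-negative, non-zero such function with a Gaussian.

### 6.1 Two lemmas

The first lemma collects classical facts. Part (c) is Krein's argument.

**Lemma 1.** *Let $\mu$ be a locally finite positive measure on $\mathbb R$.*

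*(a) Suppose $\mu([x,x+1])\le e^{-w(x)}$ for large $x$, where $w\ge0$ is non-decreasing and $\int^\infty w(x)x^{-2}\mathrm dx=\infty$. Then $\mu$ is determinate.*

*(b) If $\mu$ is finite, non-zero and determinate, then $\hat\mu$ vanishes on no interval.*

*(c) If $\mu$ has a density $f$ with $\int\log^-f(x)\,(1+x^2)^{-1}\mathrm dx<\infty$, then $\mu$ is not determinate.*

*Proof.* (a) We use Corollary 3.5 of Mitkovski and Poltoratski (2014). It states that a finite positive measure is determinate if it integrates $e^{w_1}$, where $w_1\ge0$ is non-decreasing on $[0,\infty)$ and $\int_1^\infty w_1(x)x^{-2}\mathrm dx=\infty$.

Let $\eta$ be finite, with $\mu+\eta\ge0$ and $\hat\eta=0$ on $(-2b,2b)$. Then $\eta^-\le\mu$. The cited result therefore applies to $\kappa_b\eta^-$, with $w_1(x)=w(x-1)$ for large $x$ and $w_1=0$ elsewhere. The transforms of $\kappa_b\eta^+$ and $\kappa_b\eta^-$ agree on $(-b,b)$. So these two measures coincide, and $\eta=0$.

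(b) If $\hat\mu$ vanishes near $t_0$, it also vanishes near $-t_0$. The measures $\cos(t_0x)\mu(\mathrm dx)$ and $\sin(t_0x)\mu(\mathrm dx)$ are bounded below by $-\mu$, and their transforms vanish near $0$. Both are therefore zero, which gives $\mu=0$.

(c) There is an outer function $h$ in the Hardy space $H^1$ of the upper half-plane with $|h(x)|=\min\{f(x),(1+x^2)^{-1}\}$. Put $\eta(\mathrm dx)=\operatorname{Re}(e^{ix}h(x))\mathrm dx$, so that $|\eta|\le\mu$. The transforms of $e^{ix}h$ and of its conjugate are supported in $(-\infty,-1]$ and $[1,\infty)$ respectively. Hence $\eta\ne0$ and $\hat\eta=0$ on $(-1,1)$. ∎

The second lemma passes from local to global uniqueness. It starts from Kotlarski's functional equation. Determinacy then plays the role that exponential tails play in Evdokimov and White (2012). To deal with infinite mass we use the measures
$$m_{j,y}(\mathrm du)=\mathbb P[u+X_j>y]\,m(\mathrm du),$$
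which have finite total mass $V_j(-y)$.

**Lemma 2.** *Let $d\ge2$ and let $\rho^\star$ satisfy (C1) or (C2). Consider a well posed specification directed by $\rho^\star$ and a second one with the same $\nu$. If*
$$\frac{\phi_1'(s)\phi_2'(t)}{\phi_1(s)\phi_2(t)}$$
*depends only on $s+t$ near the origin, then the two specifications are equivalent.*

*Proof.* Let $r_i=\phi_i'/\phi_i$. Near the origin, $r_1(s)r_2(t)=r_1(s+t)=r_2(s+t)$. These functions are continuous and $r_i(-t)=\overline{r_i(t)}$, so $r_1(t)=r_2(t)=e^{ict}$ near $0$ for some real $c$. After rescaling the second specification, we may assume $\phi_i'=\phi_i$ near $0$ for $i=1,2$.

Fix $j\le d$ and choose $i\in\{1,2\}\setminus\{j\}$. The $i$-th marginal of $\nu$ restricted to $\{x_j>y\}$ is $m_{j,y}*G_i$. Hence
$$\hat m_{j,y}\,\phi_i=\hat m'_{j,y}\,\phi_i'\quad\text{on }\mathbb R.\tag{4}$$
We claim that $m_{j,y}=m'_{j,y}$.

Under (C2), put $\eta=m'_{j,y}-m_{j,y}$. Then $m+\eta\ge0$, and $\hat\eta=0$ near $0$ by (4). So $\eta=0$.

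Under (C1), inequality (3) and Lemma 1(a) show that $G_i$ is determinate. Thus $G_i'=G_i$. By Lemma 1(b), $\phi_i\ne0$ on a dense set, and (4) gives the claim.

Letting $y\to-\infty$ gives $m=m'$. It follows that, for $m$-almost every $u$, we have $\mathbb P[u+X_j>y]=\mathbb P[u+X_j'>y]$ for all rational $y$. Hence $G_j=G_j'$. ∎

### 6.2 Proof of Theorem 1

*Sufficiency.* Take two specifications with the same $\nu$, and choose $y$ with $m_{3,y}\neq0$. Restrict $\nu$ to $\{x_3>y\}$ and take the Fourier transform in the first two coordinates:
$$\hat m_{3,y}(s+t)\,\phi_1(s)\phi_2(t)=\hat m'_{3,y}(s+t)\,\phi'_1(s)\phi'_2(t).$$
No factor vanishes near the origin, so Lemma 2 applies.

*Necessity.* Let $d\ge2$ and suppose both conditions fail. There is a finite $\eta\ne0$ with $m'=m+\eta\ge0$ and $\hat\eta=0$ on some interval $(-a,a)$. Since $\eta$ has total mass zero, $m'\ge\eta^+\neq0$. Also $\psi'\le\psi+\|\eta\|$.

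As $V$ is monotone and (C1) fails, $\log^+V(x)=o(x)$. So $V(x)\le Ce^{x/2}$ for $x\ge0$, and for such $x$
$$\psi(e^x)=\int_0^\infty V(x+t)e^{-t}\,\mathrm dt\le V(2x)+2C.\tag{5}$$

The function $w(x)=\log(2+V(2x))+\log(1+x)$ is non-decreasing, and $\int_1^\infty w(x)x^{-2}\mathrm dx<\infty$. For any such $w$ and any $b>0$, the Paley–Wiener multiplier theorem (Koosis, 1992, Chapter X.A) gives a non-zero entire function $f$ of exponential type at most $b$ with $|f(x)|\le e^{-w(|x|)}$ on $\mathbb R$.

Take $b<a/(2d)$, and let the $X_j$ be i.i.d. with density proportional to $|f|^2$. Their characteristic function $\phi$ vanishes outside $[-2b,2b]$. By (5), condition (1) holds for both $m$ and $m'$ with these scores. The two resulting intensities differ by a finite measure with Fourier transform
$$\hat\eta(t_1+\dots+t_d)\,\phi(t_1)\cdots\phi(t_d)\equiv0,$$
so they are equal. The scores are the same in both specifications, so an equivalence would need scale $c=1$. This is impossible because $m\ne m'$. ∎

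### 6.3 Proof of Corollary 1

The density $f(x)=k(e^x)$ of $m$ is non-increasing, positive near $-\infty$, and tends to $0$ at $+\infty$. The integral in the corollary therefore diverges if and only if one of
$$I_-=\int_1^\infty\frac{\log^+f(-x)}{x^2}\,\mathrm dx,\qquad I_+=\int_1^\infty\frac{\log^-f(x)}{x^2}\,\mathrm dx$$
does. For $x\geq0$ we have $f(1-x)\le V(x)\le V(0)+xf(-x)$, so (C1) is equivalent to $I_-=\infty$.

If $I_+<\infty$, then (C2) fails by Lemma 1(c). If $I_+=\infty$, then (C2) holds by Lemma 1(a), with $w=\log^-f$, or with $w(x)=x$ when $f$ eventually vanishes. Theorem 1 completes the proof. ∎

### 6.4 Proof of Theorem 2

The hypothesis says that $m$ is translation bounded, that is, $\sup_xm([x,x+1])<\infty$. So $V(x)=O(x)$ and (C1) fails. Necessity then follows from the last assertion of Theorem 1.

Assume (C2). We first show that, for every finite complex measure $J$,
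$$m*J=0\ \Longrightarrow\ J=0.\tag{6}$$
Suppose $m*J=0$ and $\hat J(t_0)\ne0$. By Wiener's lemma, every Schwartz function $h$ with $\hat h$ supported close enough to $t_0$ equals $J*h_1$ for some $h_1\in L^1$. Hence $m*h=0$. Take $h(x)=\kappa_b(-x)e^{-itx}$ with $b$ small and $t$ near $t_0$, and evaluate $m*h$ at $0$. This shows that the transform of $\kappa_bm$ vanishes near $t_0$. But $\kappa_bm$ is finite, non-zero and determinate, contradicting Lemma 1(b).

Now take a second specification with the same $\nu$. Choose $r$ with $G_1'([-r,r])\ge1/2$. Since $m'*G_1'=m*G_1$,
$$m'([x,x+1])\le2\,(m*G_1)([x-r,x+1+r]).$$
So $m'$ is translation bounded too, and all the convolutions below converge absolutely.

Weighting $\nu$ by $e^{is(x_1-x_2)}$ and projecting on $x_2$ gives
$$m*J_s=m'*J_s',\qquad\text{where }J_s(\mathrm dx)=\phi_1(s)e^{-isx}G_2(\mathrm dx).$$
Therefore $m*J_s*J_0'=m'*J_s'*J_0'=m*J_0*J_s'$. By (6), $J_s*J_0'=J_0*J_s'$. Taking transforms at $s+t$,
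$$\phi_1(s)\phi_2(t)\,\phi_2'(s+t)=\phi_1'(s)\phi_2'(t)\,\phi_2(s+t),$$
and Lemma 2 applies. ∎

### 6.5 Proof of Theorem 3

Steps 1 to 5 show that non-identifiability implies (2), and Step 6 proves the converse. Since $m$ may have no Laplace transform, we transform its two halves separately, following the idea of Carleman (1944).

Suppose that two inequivalent well posed specifications have the same $\nu$, and that the first is directed by $\rho^\star$. We may assume $\epsilon<\sigma$.

**Step 1: both specifications have the same index.** We know that $\log V(x)\sim\sigma x$ as $x\to\infty$, and we prove the same for $V'$. Let $W(x)=\nu(x_1>-x,\ x_2>-x)$. For suitable $c,r>0$ and all real $x$,
$$c\max\{V(x-r),V'(x-r)\}\le W(x)\le V_1(x).\tag{7}$$
For each $\beta>\sigma$, Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $V(x+t)\le C_\beta e^{\beta x}(1+V(t))$ for $x\ge0$ and $t\in\mathbb R$. Putting $t=X_1$ and taking expectations gives $V_1(x)=O(e^{\beta x})$. By (7),
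$$\log W(x)\sim\log V_1(x)\sim\sigma x,\qquad\limsup_{x\to\infty}x^{-1}\log V'(x)\le\sigma .$$
Also $V'$ is unbounded, because $W\le m'(\mathbb R)$.

For the lower bound, write $W(x)=\int\mathbb P[X_1'>-x-u]\,\mathbb P[X_2'>-x-u]\,m'(\mathrm du)$ and split the integral at $u=-x-t$. By (3),
$$W(x)\le V'(x+t)+\mathbb P[X_2'>t]\,V_1(x)\le V'(x+t)+\frac{V_2(0)V_1(x)}{V'(t)}.$$
Fix $\gamma\in(0,\sigma/2)$ and put $h=(\sigma-\gamma)/\gamma>1$. There is then $x_*>0$ such that, for all $x\ge x_*$ and all $t$,
$$V'(t)\ge e^{\gamma x}\ \Longrightarrow\ V'(t+x)\ge e^{\gamma hx}.$$
If $t_0$ is large enough, the inequality $V'(t_0+x/(h-1))\ge e^{\gamma x}$ holds for $x\in[x_*,hx_*]$. The implication carries it from $x$ to $hx$, so it holds for all $x\ge x_*$. Hence $\liminf t^{-1}\log V'(t)\ge\gamma(h-1)=\sigma-2\gamma$. Letting $\gamma\downarrow0$ gives $\log V'(x)\sim\sigma x$.

By (3), the functions $M_j(a)=\mathbb E[e^{aX_j}]$ and $M'_j(a)$ are therefore analytic on $\Sigma=\{0<\operatorname{Re}a<\sigma\}$.

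Finally, with $\beta=3\sigma/2$ and $x\ge0$, Markov's inequality gives
$$W(-x)\le e^{-\epsilon x}M_1(\epsilon)\int_{u>0}e^{\epsilon u}m(\mathrm du)+e^{-\beta x}M_1(\tfrac\beta2)M_2(\tfrac\beta2)\int_{u\le0}e^{\beta u}m(\mathrm du).$$
By (7), $m'((x,\infty))=O(e^{-\epsilon x})$. After decreasing $\epsilon$, both $m$ and $m'$ integrate $e^{\epsilon u}$ on $(0,\infty)$.

**Step 2: a transform identity.** Let $m_-$ and $m_+$ be the restrictions of $m$ to $(-\infty,0]$ and $(0,\infty)$, and let $\nu_\pm$ be the corresponding parts of $\nu$. Define
$$F(p)=\int e^{pu}m_-(\mathrm du)\ \ (\operatorname{Re}p>\sigma),\qquad F(p)=-\int e^{pu}m_+(\mathrm du)\ \ (\operatorname{Re}p<\epsilon),$$
and define $F'$ in the same way.

Consider the signed measure $\Delta=\nu_--\nu'_-=\nu'_+-\nu_+$, and let $(a,b)\in(0,\sigma)^2$. The first expression shows that $|\Delta|$ integrates $e^{ax_1+bx_2}$ when $a+b>\sigma$. The second shows the same when $a+b<\epsilon$. The convex hull of these two regions is the whole open square, so Hölder's inequality gives integrability throughout.

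Thus $N(a,b)=\int e^{ax_1+bx_2}\,\mathrm d\Delta$ is analytic on $\Sigma^2$. It is bounded when the real parts stay in a compact subset of the square. For $\operatorname{Re}(a+b)\notin[\epsilon,\sigma]$,
$$N(a,b)=F(a+b)M_1(a)M_2(b)-F'(a+b)M_1'(a)M_2'(b).\tag{8}$$

Let $R_j=M_j'/M_j$, and let $\ell_j$ be its logarithmic derivative, which is meromorphic on $\Sigma$. If $\ell_1\equiv\ell_2\equiv c$, then $M_j'(a)=e^{ca}M_j(a)$, so $X_j'$ has the law of $X_j+c$. Since (C1) holds, Lemma 2 would make the specifications equivalent. Hence
$$\ell_1\text{ and }\ell_2\text{ are not one and the same constant.}\tag{9}$$

**Step 3: meromorphic continuation.** Let $\Omega=\{2\epsilon/3<\operatorname{Re}p<\sigma+\epsilon/3\}$. For real $a_1,a_2\in(\epsilon/3,2\epsilon/3)$ put
$$A_i(p)=M_1(a_i)M_2(p-a_i),\qquad N_i(p)=N(a_i,p-a_i),\qquad D=A_1A_2'-A_2A_1'.$$
All these functions are bounded and analytic on $\Omega$.

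If $D\equiv0$ for every choice of $a_1,a_2$, then $R_1(a)R_2(p-a)$ does not depend on $a$. So $\ell_1(a)=\ell_2(p-a)$ on an open set of real pairs $(a,p)$, contradicting (9). Fix $a_1,a_2$ with $D\not\equiv0$. Solving (8) gives
$$FD=N_1A_2'-N_2A_1',\qquad F'D=N_1A_2-N_2A_1\tag{10}$$
on both components of $\Omega\setminus\{\epsilon\le\operatorname{Re}p\le\sigma\}$.

The two halves of $F$ therefore belong to a single meromorphic function on $\mathbb C$, with poles only in $\epsilon\le\operatorname{Re}p\le\sigma$. The same holds for $F'$, and (8) extends to $\Sigma^2$ as an identity of meromorphic functions.

By Landau's theorem (Widder, 1941, Chapter II), the Laplace transform of a positive measure is singular at its abscissa of convergence. So $\sigma$ is a pole of $F$.

**Step 4: the poles are simple and lie in a lattice.** Let $p_0$ be a pole of $F$ of order $n$, and put $Q=F'/F$. For $a$ in the strip $0<\operatorname{Re}a<\operatorname{Re}p_0$ and outside a discrete set, none of $M_1(a)$, $M_1'(a)$, $M_2(p_0-a)$, $M_2'(p_0-a)$ is zero. Dividing (8) by its first term on the right gives
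$$Q(p)R_1(a)R_2(p-a)=1+O((p-p_0)^n),\qquad p\to p_0.$$
So $Q$ is analytic and non-zero at $p_0$, and $R_1(a)R_2(p_0-a)$ is constant in $a$. Hence
$$\ell_1(a)=\ell_2(p_0-a),\qquad0<\operatorname{Re}a<\operatorname{Re}p_0.\tag{11}$$
If $n\ge2$, logarithmic differentiation in $p$ at $p_0$ shows that $\ell_2$ is constant. With (11), this contradicts (9). So every pole is simple.

Taking $p_0=\sigma$ in (11) gives $\ell_2(b)=\ell_1(\sigma-b)$ on $\Sigma$. In particular, $\ell_1$ is not constant. For any pole $p_0$, put $\lambda=\sigma-p_0$. Then (11) becomes
$$\ell_1(a+\lambda)=\ell_1(a)\qquad\text{whenever }a,\ a+\lambda\in\Sigma.$$

If every such $\lambda$ is purely imaginary, let $\Lambda$ be the group of imaginary periods of $\ell_1$ on $\Sigma$. Otherwise some $\lambda$ has $0<\operatorname{Re}\lambda<\sigma$. The translates of $\Sigma$ by its multiples overlap and cover $\mathbb C$, so $\ell_1$ extends meromorphically to $\mathbb C$. In that case let $\Lambda$ be the group of all periods of the extension.

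In both cases $\Lambda$ contains every $\lambda$. It is discrete because $\ell_1$ is not constant. It is closed under conjugation because $\ell_1$ is real on $(0,\sigma)$. So $2\operatorname{Re}\lambda$ and $2i\operatorname{Im}\lambda$ lie in the cyclic groups $\Lambda\cap\mathbb R$ and $\Lambda\cap i\mathbb R$. Consequently there are $\tau,T>0$ such that all poles of $F$ belong to
$$\{\sigma_k+2\pi il/T:\ 0\le k\le K,\ l\in\mathbb Z\},\qquad\sigma_k=\sigma-k\tau,$$
where $K$ is the largest integer with $K\tau<\sigma$.

**Step 5: a difference equation for $m$.** Let $\Pi$ be the convolution of the measures $\delta_0-e^{-T\sigma_k}\delta_T$ for $0\le k\le K$. Its Laplace transform is $P(p)=\prod_k(1-e^{T(p-\sigma_k)})$. By Step 4, $\Phi=PF$ is entire. We show that it is bounded on
$$\Omega_0=\{5\epsilon/6\le\operatorname{Re}p\le\sigma+\epsilon/6\}.$$

By (10), $\Phi D$ is bounded on $\Omega$. The subharmonic function $\log^+|\Phi|$ thus lies below a superharmonic function $C-\log|D|$, and so has a harmonic majorant on $\Omega$. Let $\omega$ be the width of $\Omega$. An exponential map sends $\Omega$ to a half-plane and $\Omega_0$ to a proper sector. Harnack's inequality there gives
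$$\log^+|\Phi(p)|\le C_1e^{\pi|\operatorname{Im}p|/\omega},\qquad p\in\Omega_0.$$
On the two edges of $\Omega_0$ the integrals defining $F$ converge absolutely, so $\Phi$ is bounded on them. Since $\Omega_0$ has width less than $\omega$, the Phragmén–Lindelöf theorem shows that $\Phi$ is bounded on $\Omega_0$.

Let $f\in C_c^\infty(\mathbb R)$. Its Laplace transform $\mathcal Lf$ decays rapidly on vertical strips. The inversion integral
$$\frac1{2\pi i}\int\Phi(p)\,\mathcal Lf(p)\,e^{-px}\,\mathrm dp$$
equals $\Pi*m_-*f(x)$ along the right edge of $\Omega_0$, and $-\Pi*m_+*f(x)$ along the left edge. By Cauchy's theorem the two agree. Hence $\Pi*m=0$.

Write $\bar m(x)=U^\star(e^x)$ and $\mathsf Sg(x)=g(x-T)$. We have shown that $\prod_k(I-e^{-T\sigma_k}\mathsf S)\bar m=0$. The numbers $e^{T\sigma_k}$ are distinct, so $\bar m=\sum_kg_k$ with $\mathsf Sg_k=e^{T\sigma_k}g_k$. Each $q_k(x)=e^{\sigma_kx}g_k(x)$ is $T$-periodic, and this is (2).

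**Step 6: the converse.** The construction uses discrete Gaussians, as in the classical examples of laws that share the lognormal moments.

Assume (2), and put $\sigma_k=\sigma-k\tau$. By Lagrange interpolation in $\mathsf S$, each term $e^{-\sigma_kx}q_k(x)$ is a finite linear combination of translates of $\bar m$. So $m=\sum_km_k$, where the $m_k$ are locally finite signed measures with
$$m_k(B-x)=e^{\sigma_kx}m_k(B),\qquad x\in T\mathbb Z,\quad B\text{ bounded}.\tag{12}$$

For $i=0,1$ let
$$\theta_i(a)=\sum_{n\equiv i\ (\mathrm{mod}\ 2)}\exp\{anT-n^2T\tau/4\}.$$
Replacing $n$ by $n+2$ gives $\theta_i(a+\tau)=e^{2aT+T\tau}\theta_i(a)$. On the real line, $\chi=\theta_1/\theta_0$ is therefore positive, even and $\tau$-periodic. It is not constant, because $\theta_0$ and $\theta_1$ are Laplace transforms of measures with disjoint supports. Choose $\xi\in\mathbb R$ such that $\sigma+2\xi$ is not in the group of periods of $\chi$.

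Let $\mu$ and $\mu'$ be the finite positive measures on $T\mathbb Z$ with Laplace transforms
$$\Theta(a)=\theta_0(a+\xi)\,\theta_1(\sigma+\xi-a),\qquad\Theta'(a)=\theta_1(a+\xi)\,\theta_0(\sigma+\xi-a).$$
The ratio $R(a)=\Theta'(a)/\Theta(a)=\chi(a+\xi)/\chi(\sigma+\xi-a)$ satisfies $R(a)R(\sigma_k-a)=1$. Thus
$$\Theta(a)\Theta(\sigma_k-a)=\Theta'(a)\Theta'(\sigma_k-a),\qquad0\le k\le K.\tag{13}$$

For $f\in C_c(\mathbb R^2)$, equation (12) gives
$$\iiint f(u+x_1,u+x_2)\,m_k(\mathrm du)\mu(\mathrm dx_1)\mu(\mathrm dx_2)=\iiint f(v+x_1-x_2,v)\,e^{\sigma_kx_2}\,m_k(\mathrm dv)\mu(\mathrm dx_1)\mu(\mathrm dx_2),$$
with absolute convergence. The right side depends on $\mu$ only through the image of $e^{\sigma_kx_2}\mu(\mathrm dx_1)\mu(\mathrm dx_2)$ under $x_1-x_2$. This image has Laplace transform $\Theta(a)\Theta(\sigma_k-a)$, so by (13) it is unchanged when $\mu'$ replaces $\mu$.

Put $G=\mu/\Theta(0)$ and $G'=\mu'/\Theta'(0)$. Summing over $k$ shows that the specifications $(m;G,G)$ and $(R(0)^2m;G',G')$ have the same $\nu$. This remains true after convolving $G$ and $G'$ with the standard normal law, which gives the scores densities. The scores have moments of all orders and $\psi(s)\le\max\{1,s\}\psi(1)$, so (1) holds.

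If the two specifications were equivalent, then $R(a)=R(0)e^{ca}$ for some real $c$. Since $R$ is periodic and $R(\sigma/2)=1$, this forces $R\equiv1$. As $\chi$ is even, we would get $\chi(a+\xi)=\chi(a-\sigma-\xi)$ for all $a$, contrary to the choice of $\xi$. ∎
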